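# On the Value of Pre-training in RL: The Sharp Asymptotic Constant and a Bounded Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training on a distribution of environments is meant to lower the regret in a new environment drawn from that distribution. Ye, Chen, Wang and Du (2023) exhibited one class of bandits on which it asymptotically leaves at least a fraction $c_0=1/16$ of the regret. They conjectured that $c_0$ can be brought arbitrarily close to $1$.

We prove that $c_0=1$ for every class of episodic MDPs and every positive continuous density of observable parameters under which the optimal regret diverges. If the density is Hölder of order $\alpha>2$, pre-training saves only an *additive constant*, uniformly over the number $K$ of test episodes. For $\alpha<2$ it saves at most order $R^{1-\alpha/2}$, where $R$ is the optimal regret, and this exponent is tight. The proof simulates knowledge of the distribution with a Bernoulli factory.

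We also sharpen the non-asymptotic guarantee of Ye et al. We remove the logarithmic factor from their regret and reduce the number of pre-training tasks from $\tilde O(\mathcal C(\mathbb D)K)$ to the optimal $O(\sqrt{\mathcal C(\mathbb D)K})$.

## 1 Introduction

A reinforcement learning (RL) agent is often trained on many environments before it meets the one that matters. Ye et al. (2023) model this by drawing the training MDPs and the test MDP independently from a distribution $\mathbb D$. The agent is then judged by its expected regret over $K$ episodes in the test MDP. At best, pre-training reveals $\mathbb D$. Its value is therefore at most the gap between an agent that does not know $\mathbb D$ and the Bayes-optimal agent that does.

Their hardness theorem bounds this gap for bandits with mean vectors in $[0,1]^A$. For every positive continuous density, the Bayes-optimal regret is asymptotically at least $1/16$ of the regret of UCB. For exponential-family bandits, a classical theorem of Lai (1987) already gives the ratio $1$ under regularity conditions on the prior. Both arguments estimate the two regrets separately and then divide. They consequently need a model whose regret can be computed. Even in such a model, they allow the saving to grow without bound. This leaves a basic question: *how much regret can pre-training save in a general class of MDPs?*

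We answer it by comparing the two regrets directly, without computing either one.

**Main contributions.**

- For an arbitrary MDP class, we give one algorithm whose asymptotic ratio is $c_0=1$ against all positive continuous densities (Theorem 4.1). This includes tabular MDPs with unknown transitions and rewards (Corollary 4.2).
- For densities of smoothness $\alpha>2$, the same algorithm is within an additive constant of Bayes-optimal for all $K$. For Gaussian and Bernoulli bandits, Lai's theorem bounds the corresponding gap only by $o(\log^2K)$. For each $\alpha<2$ we find the exact worst-case order of the gap and show that it can be unbounded (Theorem 4.3).
- For fixed $K$, we attain regret $O(\sqrt{\mathcal C(\mathbb D)K})$ from $O(\sqrt{\mathcal C(\mathbb D)K})$ tasks, where $\mathcal C(\mathbb D)$ is the complexity measure of Ye et al. We prove that this many tasks are necessary (Theorems 4.4 and 4.5).

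## 2 Related Works

**Pre-training and Meta-RL.** The closest work is Ye et al. (2023), whose Theorems 4.1 and 4.4 we improve. Mutti and Tamar (2024) obtain logarithmic test regret for a known finite set of tasks under separation and reachability conditions. We need no separation. Growing a library of policies, and choosing among them at test time, are established ideas (Fernández and Veloso, 2006; Rosman et al., 2016). Our contribution in Section 4.2 is the stopping rule and its tight analysis.

**Bayesian Regret and Misspecified Priors.** Lai (1987) found the leading $\log^2K$ term of the Bayes regret of exponential-family bandits and attained it with a prior-independent rule. The bandit case of the ratio $1$ should be credited to him. Atsidakou et al. (2023) give finite-time bounds that match this order up to constant factors.

Simchowitz et al. (2021) bound the cost of a misspecified prior in Thompson sampling by $O(K^2\epsilon)$, where $\epsilon$ is the total variation error. Fudenberg and He (2026) show that the normalized regret of patient Bayes-optimal policies vanishes uniformly over the parameter. None of these results bounds the excess over the Bayes-optimal regret independently of the horizon.

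**Bernoulli Factories.** A Bernoulli factory turns coins of unknown bias $\theta$ into a coin of bias $f(\theta)$ (Keane and O'Brien, 1994). Nacu and Peres (2005) and Holtz, Nazarov and Peres (2011) relate its running time to the smoothness of $f$. The exponent $\alpha/2$ in our bounds is the one found in the latter paper.

Our factory adapts their doubling, subsampling and bias correction to vector-valued observations. It picks a level at random, as in unbiased multilevel estimation (Rhee and Glynn, 2015). Writing a prior as a mixture of two posteriors is also classical (Aumann and Maschler, 1995). To our knowledge, the reduction from excess regret to the cost of a factory is new.

## 3 Preliminary and Framework

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $B$ for the closed unit ball of $\mathbb R^d$, and $\mathbb I[\cdot]$ for an indicator. For symmetric matrices, $\langle U,V\rangle=\operatorname{tr}(UV)$. All models and algorithms are assumed measurable.

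### 3.1 Episodic MDPs

Let $\Omega$ be a class of MDPs that share $S$ states, $A$ actions, a horizon $H$ and an initial state $s_1$. A policy $\pi$ has expected total reward $V^\pi_{\mathcal M}\in[0,1]$ in $\mathcal M\in\Omega$, and $V^*_{\mathcal M}=\max_\pi V^\pi_{\mathcal M}$. An algorithm $\mathsf A$ chooses the policy $\pi_k$ of episode $k$ from past observations, possibly at random. Its regret is
$$\operatorname{Reg}_K(\mathcal M,\mathsf A)=\mathbb E\sum_{k=1}^K\big(V^*_{\mathcal M}-V^{\pi_k}_{\mathcal M}\big).$$

### 3.2 RL Generalization Formulation

For a finite measure $\nu$ on $\Omega$, let $\operatorname{Reg}_K(\nu,\mathsf A)=\int\operatorname{Reg}_K(\mathcal M,\mathsf A)\,d\nu$. Define the optimal regret and the excess regret by
$$\operatorname{Opt}_K(\nu)=\inf_{\mathsf A}\operatorname{Reg}_K(\nu,\mathsf A),\qquad \operatorname{Exc}_K(\nu,\mathsf A)=\operatorname{Reg}_K(\nu,\mathsf A)-\operatorname{Opt}_K(\nu)\ge0.$$
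The training data are independent of the test MDP, so every pre-trained agent has regret at least $\operatorname{Opt}_K(\mathbb D)$. Pre-training can thus improve on $\mathsf A$ by at most $\operatorname{Exc}_K(\mathbb D,\mathsf A)$.

Densities are taken with respect to a fixed probability measure $\mu$ on $\Omega$. In Ye et al., $\mu$ is uniform on a cube. Here it is arbitrary, so it may be discrete or supported on a structured family. We measure the regularity of a density in coordinates that can be estimated by interaction.

**Definition 3.1 (Probe).** A *probe* is a procedure that plays one or more fresh episodes in the unknown MDP and returns a vector $X\in B$. Its mean is $\theta(\mathcal M)=\mathbb E_{\mathcal M}X$. Its *cost* $\kappa$ is its expected number of episodes when $\mathcal M\sim\mu$. We require $\kappa<\infty$.

Every class with observed rewards $y_h\in[0,1]$ has a natural probe of cost $1$. Play the uniformly random policy once and return
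$$X=(2H)^{-1/2}\Big(\big(\mathbb I[(s_h,a_h,s_{h+1})=(s,a,s')]\big)_{h,s,a,s'},\ \big(y_h\,\mathbb I[(s_h,a_h)=(s,a)]\big)_{h,s,a}\Big).$$
Its mean determines the transition law and mean reward at every reachable $(h,s,a)$.

**Definition 3.2 (Regular and smooth distributions).** A distribution $\mathbb D$ is *regular* if
$$\frac{d\mathbb D}{d\mu}(\mathcal M)=p(\theta(\mathcal M))$$
for some probe and some continuous $p:B\to[\ell,u]$ with $\ell>0$. For $\alpha\in(0,3]$, put $k=\lceil\alpha\rceil-1$. We call $\mathbb D$ *$(\alpha,L)$-smooth* if, in addition, $\|D^jp\|\le L$ for $1\le j\le k$ and
$$\|D^kp(x)-D^kp(y)\|\le L\|x-y\|^{\alpha-k}\qquad(x,y\in B).$$

The probe appears only in the analysis. Our algorithm does not need to know it.

## 4 Results for the Setting with Test-time Interaction

### 4.1 Hardness in the Asymptotic Setting

Let $\hat{\mathsf A}(K)$ be any algorithm that is Bayes-optimal for the reference measure up to an additive $1$:
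$$\operatorname{Exc}_K(\mu,\hat{\mathsf A}(K))\le1.$$
Such an algorithm exists by the definition of the infimum. Once $(\Omega,\mu)$ is fixed, its only input is $K$. It knows neither $\mathbb D$ nor the smoothness of $\mathbb D$.

**Theorem 4.1.** *Let $\Omega$ and $\mu$ be arbitrary, and let $\mathbb D$ be regular. Write $R_K=\operatorname{Opt}_K(\mathbb D)$ and $E_K=\operatorname{Exc}_K(\mathbb D,\hat{\mathsf A}(K))$.*

1. *For every $\varepsilon>0$ there is a $C_\varepsilon<\infty$, depending on $\mathbb D$, with $E_K\le\varepsilon R_K+C_\varepsilon$ for all $K$. In particular, if $R_K\to\infty$, then*
$$\lim_{K\to\infty}\frac{\inf_{\mathsf A}\operatorname{Reg}_K(\mathbb D,\mathsf A)}{\operatorname{Reg}_K(\mathbb D,\hat{\mathsf A}(K))}=1.$$
2. *If $\mathbb D$ is $(\alpha,L)$-smooth, then for every $K$,*
$$E_K\le C\kappa\cdot\begin{cases}(2+R_K)^{1-\alpha/2},&0<\alpha<2,\\ \log(2+R_K),&\alpha=2,\\ 1,&2<\alpha\le3,\end{cases}$$
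*where $C$ depends only on $\alpha,L,\ell,u$. For $\alpha=3$, we have $E_K\le100\,u\kappa(1+L/\ell)$.*

The constants in part 2 depend on the MDP class only through the probe cost and the bounds on $p$.

The proof is in Appendix A, and the idea is as follows. Put $Z=u+\ell$. Suppose that $\mathcal M\sim\mu$ and that the agent is shown one coin with heads probability $p(\theta(\mathcal M))/Z$. On heads, its posterior is exactly $\mathbb D$. When $p$ is smooth, the agent can produce this coin itself from a bounded expected number of episodes. So the coin is worth only a bounded amount of regret.

The value of the coin is also the average, over heads and tails, of the excess regret of the $\mu$-optimal algorithm. Both excesses are nonnegative. The excess on heads is therefore bounded.

We next verify the hypotheses for the full tabular class. Fix $S,H\ge1$ and $A\ge2$. Let $x=(h,s,a)$ range over all triples, with $s=s_1$ when $h=1$. Each $x$ has an unknown transition law $P_x$ and an unknown $r_x\in[0,1]$. Its reward is $Y/H$, where either $Y\sim\mathrm{Bernoulli}(r_x)$ throughout or $Y\sim N(r_x,1)$ throughout. Let $\mu$ be uniform on the polytope $\Theta$ of all parameters $(r,P)$.

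**Corollary 4.2.** *Let $\mathbb D$ have a positive continuous density on $\Theta$. Then $\operatorname{Opt}_K(\mathbb D)\to\infty$, and the ratio in Theorem 4.1 tends to $1$. If the density extends to a $C^\alpha$ function near $\Theta$ for some $\alpha>2$, then*
$$\sup_K\Big[\operatorname{Reg}_K(\mathbb D,\hat{\mathsf A}(K))-\inf_{\mathsf A}\operatorname{Reg}_K(\mathbb D,\mathsf A)\Big]<\infty.$$

The proof is in Appendix B. The case $S=H=1$ with Gaussian rewards is the class for which Ye et al. obtain $1/16$.

The proof of Theorem 4.1 applies unchanged to the discounted regret $\mathbb E\sum_{k\ge1}\gamma^{k-1}(V^*_{\mathcal M}-V^{\pi_k}_{\mathcal M})$. For $S=H=1$, the arms are independent under $\mu$, so the index policy of Gittins (1979) is $\mu$-optimal. That policy is therefore within an additive constant of optimal for every positive $C^3$ joint density, including correlated ones, uniformly in $\gamma<1$.

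The dependence on $\alpha$ in Theorem 4.1 is unavoidable for any algorithm that does not know $\mathbb D$.

**Theorem 4.3.** *Fix $\alpha\in(0,2)$.*

1. *There is a $c>0$ with the following property. For all large $K$, with $W=K^{1/4}$, there are a class of three-armed Bernoulli bandits, a measure $\mu$, and two $(\alpha,1)$-smooth distributions $\mathbb D_\pm$ with $\kappa=1$, $\ell=1/2$, $u=3/2$, such that every algorithm $\mathsf A$ satisfies*
$$W/5\le\operatorname{Opt}_K(\mathbb D_\pm)\le W,\qquad\max_\pm\operatorname{Exc}_K(\mathbb D_\pm,\mathsf A)\ge cW^{1-\alpha/2}.$$
2. *There are a fixed bandit class, a fixed $\mu$, and two fixed $(\alpha,L)$-smooth distributions $\mathbb D_\pm$, for some $L<\infty$, such that*
$$\limsup_{K\to\infty}\ \inf_{\mathsf A}\ \max_\pm\operatorname{Exc}_K(\mathbb D_\pm,\mathsf A)=\infty.$$

The class in part 1 depends on $K$. This suffices for tightness, because the upper bound is uniform over classes. Part 2 shows that $\alpha=2$ is the threshold for a bounded advantage even when the class is fixed. Both parts are proved in Appendix C.

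### 4.2 Improvement in the Non-asymptotic Setting

The constants in Theorem 4.1 grow as $\mathbb D$ concentrates, so pre-training can still help greatly at a fixed $K$. Following Ye et al., set $\epsilon=\delta=K^{-1/2}$ and
$$\mathcal C(\mathbb D)=\min\{|\tilde\Omega|:\mathbb D(\tilde\Omega)\ge1-\delta\}.$$
Their algorithm PCE has regret $O\big(\sqrt{\mathcal C(\mathbb D)K\log^2K}+\mathcal C(\mathbb D)\big)$ and samples $\tilde O(\mathcal C(\mathbb D)K)$ tasks.

We use the same two oracles on training tasks. One returns an $\epsilon$-optimal policy, and the other evaluates a given policy within $\epsilon$. Each succeeds with any prescribed confidence. As in the concentration step of their analysis, we assume that the centered return of an episode is $1$-subgaussian.

#### 4.2.1 Algorithm

PCE estimates the covered probability to accuracy $\delta$, which costs order $\delta^{-2}$ tasks per policy. We instead stop as soon as new policies have become rare.

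> **Algorithm 1**
>
> **Pre-training Stage.** Start with an empty library $\hat\Pi$. For $n=1,2,\dots$:
> 1. Draw $\mathcal M_n\sim\mathbb D$ and learn an $\epsilon$-optimal policy $\pi_n$.
> 2. Evaluate $\pi_n$ and all members of $\hat\Pi$ on $\mathcal M_n$ within $\epsilon$. Give the oracle calls of this round total failure probability at most $\delta/2$.
> 3. Add $\pi_n$ to $\hat\Pi$ if the library is empty, or if the estimate of $\pi_n$ exceeds every library estimate by more than $3\epsilon$.
> 4. Stop if $n\ge\sqrt{K(|\hat\Pi|+1)}$.
>
> **Test Stage.** Run MOSS (Audibert and Bubeck, 2009) with the policies in $\hat\Pi$ as arms.

#### 4.2.2 Regret Upper Bound

**Theorem 4.4.** *Algorithm 1 samples at most $10\sqrt{\mathcal C(\mathbb D)K}$ tasks in expectation. Its expected test regret is at most $231\sqrt{\mathcal C(\mathbb D)K}$.*

The algorithm does not need to know $\mathcal C(\mathbb D)$. Regret never exceeds $K$, so the bound matches, up to a universal constant, the lower bound of order $\min\{\sqrt{\mathcal C(\mathbb D)K},K\}$ in Ye et al. (Theorem 4.5).

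#### 4.2.3 Task Lower Bound

**Theorem 4.5.** *For all integers $C\ge2$ and $K\ge1$, there is a bandit class with the following property. Suppose a method samples at most $N$ tasks in expectation whenever $\mathbb D$ is supported on at most $C$ tasks. Then for some such $\mathbb D$, its expected regret is at least*
$$\frac K4\min\Big\{1,\frac{C-1}{2N}\Big\}.$$

When $K>16b^2C$, a guarantee of $b\sqrt{CK}$ regret thus requires $N\ge\sqrt{CK}/(16b)$. Theorems 4.4 and 4.5 are proved in Appendix D.

## 5 Conclusion and Future Work

For positive continuous densities, pre-training does not change the leading term of a diverging test regret. With more than two derivatives, its entire benefit is bounded. For concentrated distributions and fixed $K$, the optimal regret can be reached with quadratically fewer tasks than PCE uses.

Two questions remain open. We do not know whether the logarithm at $\alpha=2$ is needed. Also, $\hat{\mathsf A}$ requires Bayesian planning, and we make no claim that it is computationally efficient. Lemma A.1 applies to every algorithm, so it would suffice to find an efficient one with bounded excess regret under the single measure $\mu$.

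## References

- Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. Finite-time logarithmic Bayes regret upper bounds. NeurIPS, 2023.
- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- Aumann, R. and Maschler, M. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- Fernández, F. and Veloso, M. Probabilistic policy reuse in a reinforcement learning agent. AAMAS, 2006.
- Fudenberg, D. and He, K. Patient learning in endogenous environments. arXiv:2611.37896, 2026.
- Gittins, J. Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B*, 41, 1979.
- Holtz, O., Nazarov, F., and Peres, Y. New coins from old, smoothly. *Constr. Approx.*, 33, 2011.
- Keane, M. and O'Brien, G. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.*, 4, 1994.
- Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 15, 1987.
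- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Mutti, M. and Tamar, A. Test-time regret minimization in meta reinforcement learning. ICML, 2024.
- Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 15, 2005.
- Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.
- Rosman, B., Hawasly, M., and Ramamoorthy, S. Bayesian policy reuse. *Mach. Learn.*, 104, 2016.
- Simchowitz, M., Tosh, C., Krishnamurthy, A., Hsu, D., Lykouris, T., Dudík, M., and Schapire, R. Bayesian decision-making under misspecified priors with applications to meta-learning. NeurIPS, 2021.
- Ye, H., Chen, X., Wang, L., and Du, S. S. On the power of pre-training for generalization in RL: Provable benefits and hardness. ICML, 2023. arXiv:2210.10464.

## A Omitted Proof for Theorem 4.1

### A.1 Notations

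We fix $K$ and drop it from subscripts. Put $Z=u+\ell\in[2\ell,2u]$, and write $p(\mathcal M)$ for $p(\theta(\mathcal M))$.

A *coin* is a procedure that plays episodes and outputs a bit. Let $f(\mathcal M)$ be the probability that it outputs $1$. The coin has *error* at most $\beta$ if $|Zf-p|\le\beta$ holds $\mu$-almost everywhere. Its *cost* is its expected number of episodes when $\mathcal M\sim\mu$.

### A.2 Proof

We use two lemmas, proved in Section A.3.

**Lemma A.1 (Transfer).** *If a coin has error at most $\beta$ and cost at most $c$, then every algorithm $\mathsf A$ satisfies*
$$\operatorname{Exc}(\mathbb D,\mathsf A)\le Z\Big[\operatorname{Exc}(\mu,\mathsf A)+c+\frac{\beta}{\ell^2}\operatorname{Opt}(\mathbb D)\Big].$$

**Lemma A.2 (Factory).** *Let $\mathbb D$ be $(\alpha,L)$-smooth, and let $n_0\ge2$ be an integer with*
$$\frac L{n_0}\le\frac\ell2,\qquad\frac{2Ln_0^{-\alpha/2}}{1-2^{-\alpha/2}}\le\frac\ell2.\tag{1}$$
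*For every integer $J\ge0$, there is a coin with error at most $2^{-J\alpha/2}\ell/2$ and cost at most $\kappa n_0\big(1+\sum_{j=0}^{J-1}2^{j(1-\alpha/2)}\big)$.*

**Part 1.** Run the probe $n$ times, let $\bar X$ be the average output, and output $1$ with probability $p(\bar X)/Z$. This coin has cost $\kappa n$. We have $\mathbb E_{\mathcal M}\|\bar X-\theta(\mathcal M)\|^2\le1/n$. By Chebyshev's inequality, the error is at most
$$\beta_n=\omega(n^{-1/4})+un^{-1/2},$$
where $\omega$ is the modulus of continuity of $p$ on $B$. Since $\beta_n\to0$, we can choose $n$, independently of $K$, with $Z\beta_n/\ell^2\le\varepsilon$. Lemma A.1 then gives $E_K\le Z(1+\kappa n)+\varepsilon R_K$.

**Part 2.** Let $n_0$ be the least integer $\ge2$ satisfying (1). The two lemmas give, for every $J$,
$$E_K\le2u\Big[1+\kappa n_0\Big(1+\sum_{j<J}2^{j(1-\alpha/2)}\Big)+\frac{2^{-J\alpha/2}}{2\ell}R_K\Big].\tag{2}$$
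For $\alpha\le2$, take $J=\lceil\log_2(2+R_K)\rceil$, so that $2^{-J\alpha/2}R_K\le(2+R_K)^{1-\alpha/2}$. The sum in (2) is $O_\alpha\big((2+R_K)^{1-\alpha/2}\big)$ when $\alpha<2$, and it equals $J$ when $\alpha=2$. For $\alpha>2$, let $J\to\infty$. The sum converges and the last term vanishes. Since $\kappa\ge1$, this proves the three rates.

For $\alpha=3$, the integer $\lceil\max\{10,2L/\ell\}\rceil$ satisfies (1), and $1+\sum_{j\ge0}2^{-j/2}<4.5$. Hence
$$E_K\le2u+9u\kappa(10+2L/\ell)\le100\,u\kappa(1+L/\ell).\qquad\square$$

### A.3 Proof of Lemmas

#### A.3.1 Proof of Lemma A.1

Let $\mathbb D'$ be the finite measure with density $Z-p\ge\ell$. Then $\mathbb D+\mathbb D'=Z\mu$.

Given two algorithms $\mathsf A_1$ and $\mathsf A_0$, form a third as follows. Toss the coin. On outcome $i$, start $\mathsf A_i$ with an empty history. Cut the whole process off after $K$ episodes.

Every episode has regret in $[0,1]$, so the coin contributes at most its number of episodes. Given $\mathcal M$, the later episodes are fresh, and cutting $\mathsf A_i$ short cannot increase its regret. (Under discounting, neither can delaying it.) Therefore
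$$\operatorname{Opt}(\mu)\le c+\int\big[f\operatorname{Reg}(\mathcal M,\mathsf A_1)+(1-f)\operatorname{Reg}(\mathcal M,\mathsf A_0)\big]\,d\mu.$$
The error bound gives $Zf\le(1+\beta/\ell)p$ and $Z(1-f)\le(1+\beta/\ell)(Z-p)$. Multiply by $Z$ and take infima over $\mathsf A_1$ and $\mathsf A_0$:
$$Z\operatorname{Opt}(\mu)\le Zc+(1+\beta/\ell)\big[\operatorname{Opt}(\mathbb D)+\operatorname{Opt}(\mathbb D')\big].$$
A sum of infima is at most the infimum of the sum, and $\mathbb D\ge\ell\mu$. Thus
$$\operatorname{Opt}(\mathbb D)+\operatorname{Opt}(\mathbb D')\le Z\operatorname{Opt}(\mu)\le Z\operatorname{Opt}(\mathbb D)/\ell.$$
Combining the last two displays,
$$Z\operatorname{Opt}(\mu)-\operatorname{Opt}(\mathbb D)-\operatorname{Opt}(\mathbb D')\le Z\big[c+\beta\ell^{-2}\operatorname{Opt}(\mathbb D)\big].\tag{3}$$
Finally, regret is linear in the measure, so every $\mathsf A$ satisfies
$$\operatorname{Exc}(\mathbb D,\mathsf A)+\operatorname{Exc}(\mathbb D',\mathsf A)=Z\operatorname{Exc}(\mu,\mathsf A)+Z\operatorname{Opt}(\mu)-\operatorname{Opt}(\mathbb D)-\operatorname{Opt}(\mathbb D').$$
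Apply (3) and drop the nonnegative term $\operatorname{Exc}(\mathbb D',\mathsf A)$. $\square$

#### A.3.2 Proof of Lemma A.2

**Estimators.** For $n\ge2$ points of $B$ with mean $\bar X$ and covariance $\Sigma=\frac1n\sum_i(X_i-\bar X)(X_i-\bar X)^\top$, define
$$T_n=p(\bar X)-\mathbb I[\alpha>2]\,\frac{\langle D^2p(\bar X),\Sigma\rangle}{2(n-1)}.$$
Since $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$, the correction is at most $L/n$ in absolute value. For independent probe outputs, the law of large numbers therefore gives $\mathbb E_{\mathcal M}T_n\to p(\mathcal M)$.

For $2n$ points, let $I$ be a uniformly random set of $n$ indices, and put
$$G_n=T_{2n}(X_1,\dots,X_{2n})-\mathbb E_I\,T_n\big((X_i)_{i\in I}\big).$$
For independent probe outputs, $\mathbb E_{\mathcal M}G_n=\mathbb E_{\mathcal M}T_{2n}-\mathbb E_{\mathcal M}T_n$. We claim that for *every* choice of the $2n$ points,
$$|G_n|\le2Ln^{-\alpha/2}.\tag{4}$$

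**Proof of (4).** Fix the points, with mean $x$ and covariance $\Sigma$. Let $x+\xi$ and $\Sigma_I$ be the mean and covariance of the half $I$. The formulas for sampling without replacement give
$$\mathbb E_I\xi=0,\qquad\mathbb E_I\xi\xi^\top=\frac{\Sigma}{2n-1},\qquad\mathbb E_I\Sigma_I=\Sigma-\mathbb E_I\xi\xi^\top=\frac{2n-2}{2n-1}\Sigma.\tag{5}$$
We may generate $I$ by pairing the indices at random and picking one from each pair. Given the pairing, $\xi=\frac1n\sum_i\sigma_iv_i$, with independent fair signs $\sigma_i$ and $\|v_i\|\le1$. Expanding gives $\mathbb E_I\|\xi\|^2\le1/n$ and $\mathbb E_I\|\xi\|^4\le3/n^2$. By Hölder's inequality,
$$\mathbb E_I\|\xi\|^a\le n^{-a/2}\quad(0<a\le2),\qquad\mathbb E_I\|\xi\|^a\le\sqrt3\,n^{-a/2}\quad(2<a\le3).$$

If $\alpha\le2$, the Hölder condition and $\mathbb E_I\xi=0$ give $|G_n|\le L\,\mathbb E_I\|\xi\|^\alpha\le Ln^{-\alpha/2}$.

If $\alpha>2$, put $q=\langle D^2p(x),\Sigma\rangle/(2(2n-1))$, so that $T_{2n}=p(x)-q$. Taylor's theorem and (5) give
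$$\big|\mathbb E_I\,p(x+\xi)-p(x)-q\big|\le\tfrac L2\,\mathbb E_I\|\xi\|^\alpha\le\tfrac{\sqrt3}2Ln^{-\alpha/2}.$$
By (5) again, $\mathbb E_I\langle D^2p(x),\Sigma_I\rangle/(2(n-1))=2q$. Hence
$$\Big|\mathbb E_I\frac{\langle D^2p(x+\xi),\Sigma_I\rangle}{2(n-1)}-2q\Big|\le\frac Ln\,\mathbb E_I\|\xi\|^{\alpha-2}\le Ln^{-\alpha/2}.$$
Subtracting shows that $\mathbb E_IT_n$ is within $2Ln^{-\alpha/2}$ of $p(x)-q$. This proves (4).

**The coin.** Put $n_j=2^jn_0$, $\varepsilon_j=2Ln_j^{-\alpha/2}$ and $e=\sum_{j<J}\varepsilon_j$. By (1),
$$\sum_{i\ge j}\varepsilon_i\le2^{-j\alpha/2}\,\ell/2\qquad(j\ge0).\tag{6}$$
In particular $e\le\ell/2$. Also by (1), $T_{n_0}\in[\ell/2,\,u+\ell/2]\subseteq[e,\,Z-e]$. Choose one of the following branches at random.

- For each $j<J$, with probability $2\varepsilon_j/Z$: run the probe $2n_j$ times, and output $1$ with probability $(\varepsilon_j+G_{n_j})/(2\varepsilon_j)$.
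- With the remaining probability $(Z-2e)/Z$: run the probe $n_0$ times, and output $1$ with probability $(T_{n_0}-e)/(Z-2e)$.

By (4) and the range of $T_{n_0}$, all these probabilities lie in $[0,1]$. The expectations telescope:
$$Zf(\mathcal M)=\sum_{j<J}\big(\varepsilon_j+\mathbb E_{\mathcal M}G_{n_j}\big)+\mathbb E_{\mathcal M}T_{n_0}-e=\mathbb E_{\mathcal M}T_{n_J}.$$
Thus $p(\mathcal M)-Zf(\mathcal M)=\sum_{j\ge J}\mathbb E_{\mathcal M}G_{n_j}$, and (4) and (6) give the error bound.

The cost is at most $\kappa\big(n_0+\sum_{j<J}4\varepsilon_jn_j/Z\big)$. By (6) and $Z\ge2\ell$, the $j$th summand is at most $n_02^{j(1-\alpha/2)}$. $\square$

## B Omitted Proof for Corollary 4.2

**A probe of finite cost.** For each triple $x$ in turn, play the uniformly random policy until $x$ is visited. Record $\mathbb I[Y>0]$ and the indicator vector of the next state. Concatenate these records and divide by $\sqrt{2HSA}$. Up to this scaling, the mean is $(r_x,P_x)_x$ for Bernoulli rewards. For Gaussian rewards it is $(\Phi(r_x),P_x)_x$, where $\Phi$ is the standard normal distribution function.

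Let $d_h(s)$ be the probability that the uniform policy is in $s$ at step $h$. The expected wait for $(h,s,a)$ is $A/d_h(s)$. If $h=1$ or $S=1$, then $d_h(s)=1$. Otherwise, write $\bar P_s=\frac1A\sum_aP_{(h,s,a)}(s')$. Jensen's inequality gives
$$\frac1{d_{h+1}(s')}\le\sum_s\frac{d_h(s)}{\bar P_s}.$$
Under $\mu$, the variable $\bar P_s$ is independent of $d_h$. It is an average of $A\ge2$ independent $\mathrm{Beta}(1,S-1)$ variables $U_a$, each with density at most $S$. So $\Pr(U_1+U_2\le t)\le S^2t^2/2$. Applying Jensen's inequality over pairs of actions,
$$\mathbb E_\mu\frac1{\bar P_s}\le\mathbb E\frac2{U_1+U_2}\le2\int_0^\infty\min\Big\{1,\frac{S^2}{2v^2}\Big\}\,dv\le3S.$$
Hence $\kappa\le3HS^2A^2$.

**Regularity.** The map $(r,P)\mapsto\theta$ is a smooth diffeomorphism near $\Theta$. So the density equals $q(\theta)$ for a function $q$ that is positive and continuous near the compact set $\theta(\Theta)$, by Tietze's extension theorem. In the smooth case, $q$ can be taken to be $C^\alpha$.

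Let $\chi$ be a smooth $[0,1]$-valued cutoff that equals $1$ on $\theta(\Theta)$ and has compact support where $q>0$. Then $p=\chi q+1-\chi$ satisfies Definition 3.2, with exponent $\min\{\alpha,3\}$ in the smooth case.

**Divergence of the regret.** Write $r_a=r_{(1,s_1,a)}$. Let $\mathcal E$ be the event that $r_2\in[3/8,5/8]$ and that every reward parameter other than $r_1,r_2$ is at most $1/(8H)$. This event has positive probability and does not involve $r_1$. Fix all parameters except $r_1$ so that $\mathcal E$ holds.

The optimal value of a first action $a$ is $(r_a+v_a)/H$, where $v_a\in[0,1/8]$ does not depend on $r_1$. Actions $a\ge3$ have value at most $1/(8H)$. Actions $1$ and $2$ tie when $r_1=t:=r_2+v_2-v_1\in[1/4,3/4]$.

Fix an episode $k$, and compare $r_1=t+\Delta$ with $r_1=t-\Delta$, for $0<\Delta\le1/(10\sqrt k)$. Both values lie in $[1/8,7/8]$. So the KL divergence between the two histories is at most $37k\Delta^2$. By Pinsker's inequality, their total variation distance is below $1/2$.

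In the first model, any first action other than $1$ loses at least $\Delta/H$. In the second model, action $1$ loses $\Delta/H$. The two regrets in episode $k$ therefore sum to at least $\Delta/(2H)$. Integrating over $\Delta$ and the other parameters gives
$$\operatorname{Opt}_K(\mathbb D)\ge\ell\operatorname{Opt}_K(\mu)\ge\frac{\ell\,\mu(\mathcal E)}{400H}\sum_{k=1}^K\frac1k\longrightarrow\infty.$$
Theorem 4.1 now gives both conclusions. $\square$

## C Omitted Proof for Theorem 4.3

### C.1 Proof of Part 1

**Construction.** Let $K\ge16$, $g=W/K\le1/8$, $m=\sqrt{384W}$ and $\psi(t)=\sin(m(t-3/8))$. For $t\in[1/4,1/2]$, arm $0$ has mean $t$, and arms $\pm1$ have means $3/4\pm g\psi(t)$. Let $\mu$ have density
$$w(t)=8\cos^2\big(4\pi(t-3/8)\big).$$
Both $w$ and $w'$ vanish at the endpoints, and $C_w=\int(|w''|+w'^2/w)$ is finite.

Let $\mathbb D_\pm$ have density $p_\pm=1\pm\frac12m^{-\alpha}\psi$ with respect to $\mu$. These are probability distributions, because $\psi$ is odd and $w$ is even about $3/8$. With one pull of arm $0$ as the probe, they are $(\alpha,1)$-smooth. Also $\mu=(\mathbb D_++\mathbb D_-)/2$.

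Under $\mathbb D_\pm$, always playing arm $\pm1$ gives
$$\operatorname{Opt}_K(\mathbb D_\pm)\le W\!\int(|\psi|\mp\psi)\,p_\pm w=W\!\int|\psi|w-\tfrac12Wm^{-\alpha}\!\int\psi^2w.\tag{7}$$
We will prove that
$$\operatorname{Opt}_K(\mu)\ge W\!\int|\psi|w-8-C_w/384.\tag{8}$$

These two bounds suffice. By the Riemann–Lebesgue lemma, $\int\psi^2w\to1/2$. So for large $K$, the average of the two excess regrets of any algorithm is at least $cW^{1-\alpha/2}$. The bounds on $\operatorname{Opt}_K(\mathbb D_\pm)$ follow from (7), (8), $\mathbb D_\pm\ge\mu/2$ and $|\psi|\ge\psi^2$.

**Removing the information in arms $\pm1$.** Fix an algorithm with actions $a_k\in\{-1,0,1\}$. Let $Y=\frac1K\sum_ka_k$, and let $N$ be the number of pulls of arm $0$. The regret at $t$ is at least
$$W|\psi(t)|+\mathbb E_t\big[N/4-W\psi(t)Y\big].$$
Put $n=\lceil8W\rceil$, $\tilde N=\min\{N,n\}$ and $\tilde Y=Y\,\mathbb I[N\le n]$. Checking the cases $N\le n$ and $N>n$ gives, on every path,
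$$N/4-W\psi Y\ge\tilde N/8-W\psi\tilde Y.$$
The right side ranges over an interval of length at most $4W$.

Let $Q_t$ be the model in which arm $0$ has mean $t$ and both other arms have mean $3/4$. The KL divergence of the true history from the history under $Q_t$ is at most $16Kg^2/3$. So their total variation distance is at most $2W/\sqrt K$. Passing to $Q_t$ changes the expectation of the right side by at most $8W^2/\sqrt K=8$.

With $\varphi(t)=\mathbb E_{Q_t}\tilde Y$ and $\nu(t)=\mathbb E_{Q_t}\tilde N$, we obtain
$$\operatorname{Reg}_K(\mu,\mathsf A)\ge W\!\int|\psi|w-8+\frac18\int\nu w-W\!\int\psi\varphi w.\tag{9}$$

**Bounding the correlation.** The pair $(\tilde Y,\tilde N)$ is determined by the history stopped just before an $(n+1)$st observation from arm $0$. Under $Q_t$, the likelihood of this history depends on $t$ only through $t^{k_1}(1-t)^{k_0}$. Here $k_1$ and $k_0$ count the successes and failures of arm $0$, and $k_0+k_1=\tilde N\le n$.

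The score $\sigma=k_1/t-k_0/(1-t)$ satisfies $0\le-\sigma'\le16\tilde N$. Differentiating the total probability twice gives $\mathbb E\sigma^2=-\mathbb E\sigma'\le16\nu$. Hence
$$|\varphi|\le1,\qquad|\varphi'|=|\mathbb E\tilde Y\sigma|\le4\sqrt\nu,\qquad|\varphi''|=|\mathbb E\tilde Y(\sigma^2+\sigma')|\le32\nu.$$
It follows that
$$|(\varphi w)''|\le|w''|+8|w'|\sqrt\nu+32w\nu\le|w''|+w'^2/w+48w\nu.$$
Since $\psi=-\psi''/m^2$, two integrations by parts give
$$W\Big|\int\psi\varphi w\Big|\le\frac W{m^2}\Big(C_w+48\int\nu w\Big)=\frac{C_w}{384}+\frac18\int\nu w.$$
Substituting into (9) proves (8). $\square$

### C.2 Proof of Part 2

Fix $\alpha'\in(\alpha,2)$. For $j\ge1$, let $(\mu_j,\mathbb D_{\pm,j})$ be the construction above with exponent $\alpha'$ and horizon $K_j$. Choose $K_j$ increasing so fast that $m_j\ge2^j$ and the excess regret in part 1 is at least $4^j$.

Add to component $j$ a fourth arm with deterministic reward $z=2^{-j}$. Within a component, this arm gives no information and is worse than arm $+1$. So the conclusions of part 1 are unchanged. Put
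$$\mu=\sum_j2^{-j}\mu_j,\qquad\mathbb D_\pm=\sum_j2^{-j}\mathbb D_{\pm,j}.$$

Pulling arm $0$ and the fourth arm gives a probe with mean $(t,z)/2$. Let $\chi$ be a smooth $[0,1]$-valued function supported in $(3/4,3/2)$ with $\chi(1)=1$. The densities are
$$p_\pm(t,z)=1\pm\tfrac12\sum_jm_j^{-\alpha'}\psi_j(t)\,\chi(2^jz).$$
The summands have disjoint supports, so $p_\pm\in[1/2,3/2]$. The $j$th summand has $C^\alpha$ norm $O(m_j^{\alpha-\alpha'})$, and these norms are summable. Hence $\mathbb D_\pm$ are $(\alpha,L)$-smooth for some $L$.

One pull of the fourth arm reveals $j$, so $\operatorname{Opt}_K(\mathbb D_\pm)\le1+\sum_j2^{-j}\operatorname{Opt}_K(\mathbb D_{\pm,j})$. Consequently every algorithm satisfies
$$\max_\pm\operatorname{Exc}_{K_j}(\mathbb D_\pm,\mathsf A)\ge2^{-j}\max_\pm\operatorname{Exc}_{K_j}(\mathbb D_{\pm,j},\mathsf A)-1\ge2^j-1.\qquad\square$$

## D Omitted Proofs for Theorems 4.4 and 4.5

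### D.1 Proof of Theorem 4.4

Write $\mathcal C=\mathcal C(\mathbb D)$, and let $\tilde\Omega$ attain the minimum in its definition. Let $b_n$ be the library size after round $n$, and let $\tau$ be the stopping round. Since $b_n\le n$, we have $\tau\le K+1$. The stopping rule gives
$$\sqrt{K(b_\tau+1)}\le\tau\le1+\sqrt{K(b_\tau+1)}\le2\sqrt{K(b_\tau+1)}.\tag{10}$$
Put $x=\sqrt{\mathbb Eb_\tau+1}$. Then $\mathbb E\tau\le2x\sqrt K$.

**Size of the library.** Call a round *good* if its task lies in $\tilde\Omega$ and all its oracle calls succeed. Suppose a good round adds a policy for a task $\mathcal M$. In any later good round with the same task, that policy has estimate at least $V^*_{\mathcal M}-2\epsilon$. The new candidate has estimate at most $V^*_{\mathcal M}+\epsilon$, so it is not added. Good rounds therefore add at most $\mathcal C$ policies.

Given the past, a round fails to be good with probability at most $3\delta/2$. Thus
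$$x^2-1\le\mathcal C+\tfrac32\delta\,\mathbb E\tau\le\mathcal C+3x.$$
This gives $x\le\sqrt{\mathcal C+1}+3\le5\sqrt{\mathcal C}$, and hence $\mathbb E\tau\le10\sqrt{\mathcal CK}$.

**Uncovered mass.** Let $\eta_n$ be the $\mathbb D$-probability that a task has no $6\epsilon$-optimal policy in the library after round $n$. This sequence is nonincreasing.

If an uncovered task is drawn and the oracles succeed, the candidate has estimate at least $V^*_{\mathcal M}-2\epsilon$. Every library estimate is below $V^*_{\mathcal M}-5\epsilon$, so the candidate is added. Given the past, round $n$ thus adds a policy with probability at least $\eta_{n-1}/2$. Using $\sum_{i\le b}i^{-1/2}\le2\sqrt b$ and (10),
$$2x\ge\mathbb E\sum_{n\le\tau}\frac{b_n-b_{n-1}}{\sqrt{b_{n-1}+1}}\ge\frac12\,\mathbb E\sum_{n\le\tau}\frac{\eta_{n-1}}{\sqrt{b_{n-1}+1}}\ge\frac12\,\mathbb E\frac{\tau\,\eta_\tau}{\sqrt{b_\tau+1}}\ge\frac{\sqrt K}2\,\mathbb E\eta_\tau.$$
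So $K\,\mathbb E\eta_\tau\le4x\sqrt K$.

**Test stage.** On a $1$-subgaussian bandit with $b$ arms and gaps at most $1$, MOSS has regret at most $39\sqrt{bK}+b$ (Lattimore and Szepesvári, 2020, Theorem 9.1). This is at most $41\sqrt{bK}$ when $b\le K+1$.

The best library policy loses at most $6\epsilon$ per episode on a covered task, and at most $1$ otherwise. The expected regret is therefore at most
$$41x\sqrt K+6\epsilon K+K\,\mathbb E\eta_\tau\le(45x+6)\sqrt K\le231\sqrt{\mathcal CK}.\qquad\square$$

### D.2 Proof of Theorem 4.5

Take $2K$ arms. In task $\mathcal M_a$, arm $a$ pays $1$ and every other arm pays $0$. Draw $a_1,\dots,a_{C-1}$ independently and uniformly from the arms, and put $q=\min\{1/(2N),\,1/(C-1)\}$.

To sample from $\mathbb D$, choose each label $i\le C-1$ with probability $q$ and return $\mathcal M_{a_i}$. With the remaining probability, return $\mathcal M_1$. The support has at most $C$ tasks.

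By Wald's identity, label $i$ appears in pre-training with probability at most $qN\le1/2$. Conditional on its absence, $a_i$ is uniform and independent of the training data. Suppose that the test task then has label $i$. All rewards are zero until $a_i$ is pulled, so $K$ pulls find it with probability at most $1/2$. The conditional expected regret is thus at least $K/2$.

Summing over $i$, the regret averaged over the random choice of $\mathbb D$ is at least
$$\frac{(C-1)qK}{4}=\frac K4\min\Big\{1,\frac{C-1}{2N}\Big\}.$$
Some realization of $\mathbb D$ has regret at least this average. $\square$
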